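# A short convergence proof for the proximal point nonlinear rescaling method with a convex derivative of the transformation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Griva and Polyak stated a convergence theorem and a rate theorem for the proximal point nonlinear rescaling (PPNR) method with transformations $\psi$ from a class $\Psi$. We show by one-dimensional linear programs that both theorems are false on the whole class.

We prove both under one additional hypothesis, convexity of $\psi'$, which holds for the three transformations they name. Their other assumptions are unchanged: a nonempty bounded optimal set, Slater's condition, summable errors and bounded nondecreasing parameters. The q-linear rate also requires, as in their paper, the second-order conditions, a relative stopping rule and large enough parameters.

Optimality of limit points follows from one lemma on a scalar residual, without operator theory. Boundedness of the iterates is proved separately.

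*2020 Mathematics Subject Classification.* 90C25, 90C30.

*Key words and phrases.* Nonlinear rescaling, proximal method of multipliers, residual, linear convergence.

## 1. Introduction

In this paper we give a new analysis of the PPNR method of Griva and Polyak [4]. Their main result, Theorem 4.10, states that every limit point of the primal-dual sequence is a solution. Their Theorem 5.3 adds a q-linear rate under the second-order optimality conditions.

Neither theorem can be proved exactly as printed, since both have counterexamples (Section 7). The argument in [4] breaks at Lemma 4.2, which asserts that the saddle operator of the Lagrangian stays monotone when its dual components are rescaled. For $L(x,y)=x-yx$ the rescaled operator is $T(x,y)=(1-y,\,rx)$, and
$$\langle T(z)-T(z'),z-z'\rangle=(r-1)(x-x')(y-y')$$
takes both signs unless $r=1$.

We therefore add the hypothesis that $\psi'$ is convex. It covers the exponential, logarithmic and hyperbolic transformations, which are all the examples written out in [4]. Under it we obtain both theorems with no further restriction on the problem, the starting point or the errors.

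The main step is to follow the gap between the rescaled and the classical Lagrangian, rather than the distance to a solution. The sum of two gradient inequalities shows that a residual built from this gap decreases up to summable errors. That single lemma replaces Lemmas 4.1–4.9 of [4] in the proof of the limit point theorem.

The quadratic proximal method of multipliers is due to Rockafellar [10]. The scaling rule comes from Tseng and Bertsekas [12] and was studied for nonlinear rescaling in [7]. Auslender, Teboulle and Ben-Tiba [1] and Silva and Eckstein [11] obtain distance estimates for related methods by adding a quadratic term to the kernel. Laude [5] treats Bregman proximal multiplier methods with one step size for all constraints. We know of no earlier valid proof for the method considered here.

Several ideas below are borrowed. Lemma 4.1 is modelled on the decrease of the residual in the classical proximal point method [2]. Inequality (11) is a proximal form of the dual ascent property of nonlinear rescaling [8]. The scaling argument in Section 5 follows the fluid limit method of queueing theory [3]. The passage from an error bound to a rate is standard [9] and is also used in [4].

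Sections 2 and 3 fix the problem and the method. Section 4 proves that limit points are solutions, Section 5 proves boundedness, and Section 6 gives the rate. Section 7 contains the counterexamples, and Section 8 closes with some remarks.

## 2. The problem and the assumptions

Let $f$ be convex and $c_1,\dots,c_m$ concave, all twice continuously differentiable on $\mathbb R^n$. The problem is
$$\min\{f(x)\mid c(x)\ge0\},\qquad c=(c_1,\dots,c_m).$$
As in [4], we assume throughout:

**A.** The optimal set $X^*$ is nonempty and bounded.

**B.** There is $\hat x$ with $c_i(\hat x)>0$ for all $i$.

Write $z=(x,y)$ and $L(z)=f(x)-\langle y,c(x)\rangle$, and let $Y^*$ be the dual optimal set. By the Karush–Kuhn–Tucker theorem, $X^*\times Y^*$ is a nonempty convex set, and it consists of the solutions of
$$\nabla_xL(x,y)=0,\quad c(x)\ge0,\quad y\ge0,\quad \langle y,c(x)\rangle=0.\tag{1}$$
We fix one solution $z^*=(x^*,y^*)$. For $y\ge0$, convexity gives
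$$L(x',y)\ge L(x,y)+\langle\nabla_xL(x,y),x'-x\rangle.\tag{2}$$

## 3. The PPNR method

The class $\Psi$ consists of the $C^2$ functions $\psi$ on an interval $(\underline t,\infty)$, $-\infty\le\underline t<0$, such that
$$\psi(0)=0,\quad\psi'(0)=1,\quad\psi'>0,\quad\psi''<0,$$
and, for some positive $a_1,\alpha,\beta$,
$$\psi'(t)\le\frac{a_1}{t+1}\quad(t>0),\qquad-\psi''(t)\ge\alpha e^{-\beta t}\quad(t\ge1).$$
(The endpoints are printed as finite in [4], but the last two conditions and the examples there require this reading.) Put $\kappa=-\psi''(0)$. Our additional hypothesis is:

**H.** The function $\psi'$ is convex.

It holds for $1-e^{-t}$, $\ln(1+t)$ and $t/(1+t)$.

Let $0<k_0\le k_1\le\cdots$ have a finite limit $k$, and let $\varepsilon_s\ge0$ be summable. Start from any $x^0$ and any $y^0>0$. At step $s$ the rescaled Lagrangian is
$$\mathcal L_s(x)=f(x)-\sum_{i=1}^m\frac{(y_i^s)^2}{k_s}\,\psi\Big(\frac{k_sc_i(x)}{y_i^s}\Big),$$
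which is convex on its open convex domain. The method chooses $x^{s+1}$ in this domain and updates the multipliers by
$$\Big\|\nabla\mathcal L_s(x^{s+1})+\frac{x^{s+1}-x^s}{k_s}\Big\|\le\frac{\varepsilon_s}{k_s},\tag{3}$$
$$y_i^{s+1}=y_i^s\,\psi'(t_i^{s+1}),\qquad t_i^{s+1}=\frac{k_sc_i(x^{s+1})}{y_i^s}.\tag{4}$$
This is method (8)–(10) of [4], and $\varepsilon_s=0$ gives the exact method. Our results apply to every sequence satisfying (3)–(4).

Write $c^s=c(x^s)$ and $g^s=\nabla_xL(z^s)$. By (4) we have $\nabla\mathcal L_s(x^{s+1})=g^{s+1}$, so (3) reads
$$x^{s+1}-x^s=-k_sg^{s+1}+e^s,\qquad\|e^s\|\le\varepsilon_s.\tag{5}$$

## 4. Convergence of the PPNR method

Define
$$h(t)=\frac{t-\psi(t)}{t^2}=-\int_0^1(1-\theta)\,\psi''(\theta t)\,d\theta,\qquad h(0)=\frac\kappa2.$$
This function is positive and continuous, and under **H** it is nonincreasing. It measures the gap between the two Lagrangians:
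$$\mathcal L_s(x)-L(x,y^s)=k_s\sum_ic_i(x)^2\,h\Big(\frac{k_sc_i(x)}{y_i^s}\Big).\tag{6}$$
For $s\ge1$ we define the residual $E_s$ by
$$V_s=\sum_i(c_i^s)^2h(t_i^s),\qquad E_s=\tfrac12\|g^s\|^2+V_s.$$

**Lemma 4.1.** *Under **H**, the sequence $E_s$ has a finite limit $E$, and $g^{s+1}-g^s\to0$.*

*Proof.* Put $\rho_s=k_s/k_{s-1}$, so that $\rho_s\ge1$ and $\rho_s\to1$. Fix $i$ and write
$$t=t_i^s,\qquad\tau=\frac{k_sc_i^s}{y_i^s}=\frac{\rho_st}{\psi'(t)}.$$
We first check that, for all large $s$,
$$\tau>\underline t\quad\text{and}\quad h(\tau)\le\rho_sh(t).\tag{7}$$
If $\tau\ge t$, which is always so when $\rho_s=1$, this follows from the monotonicity of $h$. Otherwise $t<0$ and $\psi'(t)<\rho_s$, so $\rho_st\le\tau<t$ and both numbers are close to $0$. As $u\to0$ we have $uh'(u)=(1-\psi'(u))/u-2h(u)\to0$, so $h(u)/u$ is decreasing on some interval $(-\eta,0)$. Hence $h(\tau)\le(\tau/t)h(t)\le\rho_sh(t)$.

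By (7), $x^s$ lies in the domain of $\mathcal L_s$. Convexity gives
$$\mathcal L_s(x^s)\ge\mathcal L_s(x^{s+1})+\langle g^{s+1},x^s-x^{s+1}\rangle,$$
$$L(x^{s+1},y^s)\ge L(x^s,y^s)+\langle g^s,x^{s+1}-x^s\rangle.$$
Add these, divide by $k_s$, and use (5)–(7). With $d=g^{s+1}-g^s$ we get
$$\rho_sV_s\ge V_{s+1}+\langle d,g^{s+1}\rangle-\langle d,e^s\rangle/k_s.$$
Here
$$2\langle d,g^{s+1}\rangle=\|g^{s+1}\|^2-\|g^s\|^2+\|d\|^2,\qquad\langle d,e^s\rangle/k_s\le\tfrac14\|d\|^2+\varepsilon_s^2/k_s^2.$$
Therefore, for large $s$,
$$\frac{E_{s+1}}{k_s}+\frac{\|g^{s+1}-g^s\|^2}{4k_s}\le\frac{E_s}{k_{s-1}}+\frac{\varepsilon_s^2}{k_0^3}.\tag{8}$$
The last terms are summable. Thus $E_s/k_{s-1}$ converges and $\sum_s\|g^{s+1}-g^s\|^2<\infty$. ∎

Since $h(t)\ge h(0)$ for $t\le0$, there is a constant $M$ such that
$$c_i^s\ge-\sqrt{E_s/h(0)}\ge-M\qquad(s\ge1).\tag{9}$$

**Theorem 4.2.** *Assume **A**, **B** and **H**. Let $\{k_s\}$ be nondecreasing and bounded, and let $\sum\varepsilon_s<\infty$. Then every limit point of a sequence generated by (3)–(4) belongs to $X^*\times Y^*$.*

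*Proof.* Let $z^s\to\bar z=(\bar x,\bar y)$ along $s\in S$, and put $\bar g=\nabla_xL(\bar z)$. By Lemma 4.1 and (5), for each fixed integer $l$, positive or negative,
$$g^{s+l}\to\bar g,\qquad x^{s+l}\to p_l:=\bar x-lk\bar g\qquad(s\in S).\tag{10}$$

*The gradient $\bar g$ is zero.* By (9) and concavity, for all $x$ and all $l\in\mathbb Z$,
$$-M\le c_i(p_l)\le c_i(x)+\langle\nabla c_i(x),p_l-x\rangle.$$
Hence $\langle\nabla c_i(x),\bar g\rangle=0$ for all $x$. It follows that $\langle\nabla f(x^{s+l}),\bar g\rangle=\langle g^{s+l},\bar g\rangle$, and in the limit $\langle\nabla f(p_l),\bar g\rangle=\|\bar g\|^2$. Convexity of $f$ and the inequality $L(p_l,y^*)\ge f(x^*)$ now give
$$f(\bar x)-lk\|\bar g\|^2\ge f(p_l)\ge f(x^*)-M\sum_iy_i^*.$$
Letting $l\to\infty$ shows that $\bar g=0$.

*The limit $E$ is zero.* Concavity gives $\psi(t)\ge t\psi'(t)$, so $L(z^{j+1})\ge\mathcal L_j(x^{j+1})$. By (6) and (2),
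$$L(z^{j+1})\ge L(z^j)+\langle g^j,x^{j+1}-x^j\rangle+k_jV_{j+1}.\tag{11}$$
Also, by (2) and the feasibility of $x^*$,
$$L(z^j)\le f(x^*)+\langle g^j,x^j-x^*\rangle.$$
Sum (11) over $j=s,\dots,s+l-1$, apply the last bound at $j=s+l$, and let $s\to\infty$ in $S$. By (10) the inner products tend to $0$ and each $V_{j+1}$ tends to $E$. Thus $f(x^*)\ge L(\bar z)+lkE$ for every $l\ge1$, so $E=0$.

*The point $\bar z$ satisfies (1).* We have $\bar g=0$ and $\bar y\ge0$, and (9) gives $c(\bar x)\ge0$. If $c_i(\bar x)>0$ and $\bar y_i>0$, then along $S$ the $i$-th term of $V_{s+1}$ tends to $c_i(\bar x)^2h(kc_i(\bar x)/\bar y_i)>0$. This contradicts $E=0$. ∎

**Remark 1.** Theorem 4.2 is Theorem 4.10 of [4] with **H** added, and its proof is now complete. It used **A** and **B** only through the existence of a solution of (1).

## 5. Boundedness of the PPNR sequence

We now show that limit points exist. The difficulty is that a multiplier close to zero can jump upward by a large amount. We use a convex function of $z$ that such jumps hardly increase.

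Put $w^s=(g^s,\tilde c^s)$, where $\tilde c_i^s=c_i^s$ if $t_i^s\le1$ and $\tilde c_i^s=0$ otherwise. Below, $C$ denotes positive constants independent of $s$.

**Lemma 5.1.** *Under the assumptions of Theorem 4.2, the sequence $\{w^s\}$ is bounded, and for $s,j\ge1$:*

*a) $\|x^s-x^{s-1}\|\le C$, $\ y_i^s-y_i^{s-1}\ge-C$, and $\langle w^s,z^s-z^{s-1}\rangle\le C$.*

*b) $y_i^s-y_i^{s-1}=-\kappa k_{s-1}\tilde c_i^s+o(1)$ as $y_i^{s-1}\to\infty$, uniformly in $s$.*

*c) There are $\gamma>0$ and constants $C_j$ such that*
$$\langle w^s,z^s\rangle\ge\gamma\|z^s\|-C,\qquad\langle w^s,z^s\rangle\ge\langle w^j,z^s\rangle-C_j.$$

*Proof.* Write $t=t_i^s$, and recall that $E_s$ is bounded. If $t\le1$, then $(c_i^s)^2h(1)\le E_s$, so $w^s$ is bounded. If $t>1$, then $th(t)\ge1-\psi(1)>0$ and $(c_i^s)^2h(t)=c_i^sy_i^{s-1}\,th(t)/k_{s-1}$. Hence
$$(y_i^{s-1})^2<k_{s-1}c_i^sy_i^{s-1}\le C\qquad\text{when }t>1.\tag{12}$$

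a) The first bound follows from (5). The second follows from (12) if $t>1$, and from $\psi'(t)\ge1-\kappa t$ if $t\le1$. The third follows from the first, because $\tilde c_i^s(y_i^s-y_i^{s-1})\le0$.

b) For large $y_i^{s-1}$, (12) forces $t\le1$. Then $c_i^s=\tilde c_i^s$ is bounded and $t\to0$. Now use $\psi'(t)=1-\kappa t+o(t)$ in (4).

c) By (12), $\langle c^s-\tilde c^s,y^s\rangle\le C$. So (2) gives, for each fixed $x$ and some constant $C_x$,
$$\langle w^s,z^s\rangle\ge f(x^s)+\langle c(x),y^s\rangle-C_x.\tag{13}$$
On the set where all $c_i\ge-M$ we have $f(x)\ge\gamma'\|x\|-C$ for some $\gamma'>0$. Otherwise this set would contain points with $\|x\|\to\infty$ and $f(x)\le o(\|x\|)$. By convexity, a limit $v$ of their directions would satisfy $x^*+\lambda v\in X^*$ for all $\lambda>0$, contrary to **A**. Taking $x=\hat x$ in (13) proves the first inequality.

Next, (2) at $z^j$ and (9) give $f(x^s)\ge\langle g^j,x^s\rangle-C_j$. Taking $x=x^j$ in (13) and using $c^j\ge\tilde c^j$ proves the second. ∎

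We need two classical facts. By Helly's theorem, a uniformly bounded sequence of monotone functions on an interval has a pointwise convergent subsequence. By Lebesgue's theorem, a nonincreasing function $G$ on $[a,b]$ is differentiable almost everywhere, and $G(b)-G(a)\le\int_a^bG'$.

**Theorem 5.2.** *Under the assumptions of Theorem 4.2, the sequence $\{z^s\}$ is bounded. Consequently its distance to $X^*\times Y^*$ tends to zero.*

*Proof.* The function $\sigma(z)=\sup_j\langle w^j,z\rangle$ is Lipschitz and positively homogeneous. By c), $\sigma(z^s)\ge\gamma\|z^s\|-C$. Suppose that $\{z^s\}$ is unbounded, and let $N\to\infty$ through indices for which
$$R:=\sigma(z^N)=\max_{1\le s\le N}\sigma(z^s)\to\infty.$$
Then $\|z^s\|\le CR$ for $s\le N$. For each $\eta>0$, finitely many of the $w^j$ form an $\eta$-net of all of them, so c) gives $\sigma(z^s)\le\langle w^s,z^s\rangle+\eta\|z^s\|+C_\eta$. Hence, uniformly in $1\le s\le N$,
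$$\sigma(z^s)=\langle w^s,z^s\rangle+o(R).\tag{14}$$

*The growth of $\sigma$.* We claim that, uniformly in $1\le a<b\le N$,
$$\sigma(z^b)\le\sigma(z^a)+C(b-a)+o(R).\tag{15}$$
By (14) and a), any single step raises $\sigma$ by at most $o(R)$. By b), there is $B$ such that a step starting from $y_i>B$ changes $y_i$ by at most $C$.

For each $i$, set aside the last step between $a$ and $b$ that starts from $y_i\le B$, if there is one. Before that step, $y_i$ falls by at most $C$ per step and ends in $(0,B]$, so its total variation is at most $B+2C(b-a)$. After that step its increments are bounded. Thus at most $m$ steps are set aside, and the others have total length $O(b-a)$. This proves (15).

*A scaling limit.* Let $T=1/(2C)$, with $C$ from (15). Taking $a=1$ and $b=N$ shows that $N\ge TR+1$ for large $N$. Define
$$Z_N(u)=z^{N+\lceil uR\rceil}/R,\qquad-T\le u\le0.$$
By a), each coordinate of $Z_N$ becomes nondecreasing when a fixed multiple of $\lceil uR\rceil/R$ is added. By Helly's theorem we may assume that $Z_N\to Z$ pointwise. Each coordinate of $Z$ is then a nondecreasing function minus a linear one.

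Put $\phi(u)=\sigma(Z(u))$. By (15), $\phi(u)-Cu$ is nonincreasing, so $\frac12\le\phi\le\phi(0)=1$. Lebesgue's theorem gives $\int_{-T}^0\phi'\ge\phi(0)-\phi(-T)\ge0$. Hence there is $u\in(-T,0)$ at which $Z$ and $\phi$ are differentiable and $\phi'(u)\ge0$.

*The contradiction.* Average $w^s$ over $\lceil uR\rceil<s-N\le\lceil(u+\delta)R\rceil$. Let $N\to\infty$ and then $\delta\downarrow0$, both along subsequences, and call the limit of the averages $\bar w$.

In this double limit the indices $s$ tend to infinity. Also $z^{s-1}/R$ and $z^s/R$ tend to $Z(u)$ uniformly, by the monotonicity above and the continuity of $Z$ at $u$. The definition of $\sigma$ and (14) therefore give
$$\langle\bar w,z\rangle\le\sigma(z)\ \text{ for all }z,\qquad\langle\bar w,Z(u)\rangle=\phi(u)>0.$$
So $\phi-\langle\bar w,Z\rangle$ has a minimum at $u$, and $\phi'(u)=\langle\bar w,Z'(u)\rangle$. There are three kinds of coordinates $j$:

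- For a primal coordinate, summing (5) gives $Z_j'(u)=-k\bar w_j$.
- For a dual coordinate with $Z_j(u)>0$, summing b) gives $Z_j'(u)=-\kappa k\bar w_j$.
- For a dual coordinate with $Z_j(u)=0$, we have $Z_j'(u)=0$, because $Z_j\ge0$.

Since $\langle\bar w,Z(u)\rangle>0$, some coordinate of the first two kinds has $\bar w_j\ne0$. Thus $\phi'(u)<0$, a contradiction. The last assertion follows from Theorem 4.2. ∎

## 6. Rate of convergence of the PPNR method

Let $I=\{i:c_i(x^*)=0\}$, and let $J$ be its complement. We add the second-order conditions of [4]:

**C.** The gradients $\nabla c_i(x^*)$, $i\in I$, are linearly independent, and $y_i^*>0$ for $i\in I$. Moreover, $\langle\nabla^2_{xx}L(z^*)u,u\rangle>0$ for every $u\ne0$ with $\nabla c_I(x^*)u=0$.

As in [4], we replace (3) by
$$\Big\|g^{s+1}+\frac{x^{s+1}-x^s}{k_s}\Big\|\le\min\Big\{\delta_s,\ \frac{\delta_s}{k_s}\|z^{s+1}-z^s\|_\infty\Big\},\tag{16}$$
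where $\delta_s>0$ and $\sum\delta_s<\infty$. This implies (3) with $\varepsilon_s=k_s\delta_s$. Put $F(z)=(\nabla_xL(z),\,c_I(x),\,y_J)$.

**Lemma 6.1.** *Under **C**, there is $\mu>0$ such that $\|z-z^*\|\le\mu\|F(z)\|$ near $z^*$. The point $z^*$ is the only solution of (1).*

*Proof.* We have $F(z^*)=0$. If $F'(z^*)(u,v)=0$, then
$$v_J=0,\qquad\nabla c_I(x^*)u=0,\qquad\nabla^2_{xx}L(z^*)u=\nabla c_I(x^*)^Tv_I.$$
Multiplying the last equation by $u$ gives $u=0$, and then $v_I=0$. So $F'(z^*)$ is nonsingular, and the bound follows.

A solution of (1) near $z^*$ has $y_I>0$ and $c_J>0$, so it is a zero of $F$. Thus $z^*$ is an isolated point of the convex set $X^*\times Y^*$. ∎

**Theorem 6.2.** *Assume **A**, **B**, **C** and **H**, and put $a=\mu(2+1/\kappa)$. Let $\{k_s\}$ be nondecreasing and bounded, with $k_0>2a$. Then every sequence generated by (16) and (4) satisfies, for all large $s$,*
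$$\|z^{s+1}-z^*\|\le q\,\|z^s-z^*\|,\qquad q=\frac a{k_0-a}<1.$$

*Proof.* By Theorem 5.2 and Lemma 6.1, $z^s\to z^*$. Put $\Delta=z^{s+1}-z^s$, and estimate the three blocks of $F(z^{s+1})$.

- By (16), $k_s\|g^{s+1}\|\le(1+\delta_s)\|\Delta\|$.
- For $i\in I$ we have $t_i^{s+1}\to0$, so (4) gives $k_s|c_i^{s+1}|=(1/\kappa+o(1))\,|y_i^{s+1}-y_i^s|$.
- For $i\in J$ we have $t_i^{s+1}\to\infty$ and $\psi'(t_i^{s+1})\to0$, so $y_i^{s+1}=o(|y_i^{s+1}-y_i^s|)$.

Hence $\|F(z^{s+1})\|\le(2+1/\kappa)\|\Delta\|/k_0$ for large $s$. By Lemma 6.1,
$$\|z^{s+1}-z^*\|\le\frac a{k_0}\big(\|z^{s+1}-z^*\|+\|z^s-z^*\|\big),$$
which is the assertion. ∎

**Remark 2.** The threshold $2a$ does not depend on the starting point. Hypothesis **H** served only to give $z^s\to z^*$. For any $\psi\in\Psi$, the same estimate holds for those sequences that converge to $z^*$.

## 7. Counterexamples in the class $\Psi$

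Both examples concern $\min\{px\mid x\ge0\}$ with $p>0$. This problem satisfies **A**, **B** and **C**, and its only primal-dual solution is $(0,p)$. We write iteration numbers as subscripts. For $k_s\equiv k$ the exact method is
$$x_{s+1}=x_s+k(y_{s+1}-p),\qquad y_{s+1}=y_s\,\psi'(kx_{s+1}/y_s).\tag{17}$$

**Example 1 (Theorem 4.10 of [4] fails).** Let $k=1$ and let $\eta>0$ be small. Define a sequence of period 10 by
$$y_0=7,\qquad y_1=3,\qquad y_s=\eta^{(10-s)^2}\quad(2\le s\le9).$$
Let $p=1+O(\eta)$ be its mean. Set $x_0=-0.1$ and define $x_s$ by the first equation in (17). Then $x_s$ also has period 10, and $x_s=2.9-s+O(\eta)$ for $1\le s\le9$.

Put $t_s=x_s/y_{s-1}$ and $r_s=y_s/y_{s-1}$. As $\eta\to0$, we have $t_1\to1.9/7$ and $t_2\to0.3$. For $3\le s\le10$, the number $t_s$ is negative and of exact order $\eta^{-(11-s)^2}$. Also
$$r_1=3/7,\qquad r_2=\eta^{64}/3,\qquad r_s=\eta^{2s-21}\ \ (3\le s\le9),\qquad r_{10}=7/\eta.$$
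So for small $\eta$,
$$t_3<\dots<t_{10}<0<t_1<t_2,\qquad r_3>\dots>r_{10}>1>r_1>r_2>0.$$
Choose a smooth $\psi'$ with negative derivative that passes through $(0,1)$ and the ten points $(t_s,r_s)$, and that equals $e^{-t}$ for large $|t|$. With $\psi(0)=0$ we get $\psi\in\Psi$, and (17) holds. The exact method cycles through ten points, none of which is a solution.

Only finitely many values of $\psi'$ matter here, so the example does not depend on how the endpoints in the definition of $\Psi$ are read.

**Example 2 (Theorem 5.3 of [4] fails).** Take $p=1$ and the log-sigmoid transformation [6], for which $\psi'(t)=2/(1+e^t)$. It belongs to $\Psi$. Fix the starting point $(1,1)$ and $\delta_0=3$. We show that for every large $k$, some sequence satisfying (16) and (4) is unbounded.

Put $K=k^2$ and $\xi=x/k$. An exact step is
$$\xi^+=\xi+y^+-1,\qquad y^+=y\,\psi'(K\xi^+/y).$$
Thus $y^+<2y$, and $y$ decreases exactly when $\xi^+>0$. Say that a state has *depth* $N$ if $0<\xi\le1$ and $y\le2^{-N}$.

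Choose $x_1=2k$. This satisfies (16), and $y_1\le2e^{-2K}$. Make all later steps exact. Then $\xi_2=1+y_2$ and $\xi_3=y_2+y_3$, with $y_3<y_2\le\exp(-Ke^{2K}/2)$. So for large $K$ the state at $s=3$ has depth $\lceil K^2\rceil$.

We claim that for large $K$, a state of integer depth $N\ge K^2$ is later followed by one of depth $2N$.

1. After $N$ steps, $y\le1$ and $\xi\le3-N$.

2. A step with $y\le N/8$ and $\xi^+\le-N/8$ multiplies $y$ by at least $\psi'(-1)>4/3$. By induction, the next multipliers, up to and including the first one above $N/8$, sum to at most $3N/4$. Meanwhile $\xi\le3-N/4\le-N/8$.

3. After that, $y$ stays above $N/8$ while $\xi\le0$, so $\xi$ becomes positive. Put $D=N/(16K)$. Since $|\psi''|\le1/2$, a step with $\xi^+<D$ lowers $y$ by at most $N/32$. If the first two positive values of $\xi$ were both below $D$, the second would exceed $N/16-1\ge D$. So $\xi$ reaches $D$.

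4. Then $y$ decreases geometrically, and $\xi$ does not decrease while $y\ge1$. We arrive at a state with $y<1$ and $\xi>D-1$. At least $D-3$ further steps have $\xi^+\ge1$, and each gives $y^+\le2ye^{-K/y}\le y^2/2$. Since $D\ge\sqrt N/16$, these steps bring $y$ below $2^{-2N}$. Both variables then decrease until $\xi\in(0,1]$.

This proves the claim. By the first item, $\{x_s\}$ is unbounded below. Removing the first step gives an unbounded sequence of the exact method, with a starting point that depends on $k$.

## 8. Concluding remarks

For $\psi\in\Psi$ with convex derivative, the convergence, boundedness and rate statements of [4] hold under their original assumptions. The examples show that some condition beyond $\psi\in\Psi$ is needed, even for linear programs.

We do not claim that **H** is necessary, and it would be useful to characterize the transformations for which the method converges. We also leave open whether the whole sequence converges when the solution is not unique.
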